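# Optimal resolution of weak cues and similar patterns in deep Hebbian networks with structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Hebbian networks forget inputs that overlap too little with a stored pattern, and they merge stored patterns that overlap too much with each other. We determine how far these failures can be removed by choosing the internal representations and the local learning rule freely at every layer. For sign units and centered additive rules, we prove that the best achievable signal-to-noise ratio at any depth is the iterate of one explicit scalar map. No structure raises the capacity above the unstructured value of 0.269 classes per unit. The basins, however, undergo a new transition. Arbitrarily weak cues can be amplified if and only if the load is below $2/(3\pi)$, and at this load the smallest usable overlap jumps from zero to above 0.32. Hebb's rule achieves the amplification with layer-dependent structure, and cannot achieve it with the same structure at every layer. Below $2/(3\pi)$, an explicit network of width $N$ and depth $O(\log N)$ retrieves from overlaps of order $\sqrt{\log N/N}$, which is optimal up to a constant. It also resolves patterns that differ in only $O(\log N)$ of their $N$ bits.

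## I. Introduction

The geometry of a data set changes as it passes through a trained network [1]. Statistical mechanics has produced ensembles in which such geometry can be described and its effects computed [2, 3]. The converse question is less understood: among all internal geometries, which are best, and what can the best one accomplish?

The layered network of Domany, Meir, and Kinzel (DMK) [4–6] is a natural place to ask it. Its internal representations are prescribed, and its weights are written in one shot by Hebb's rule. It retrieves independent patterns up to a load $\alpha_c\approx0.269$, provided the input exceeds a critical overlap. Sparsity and depth were optimized in Refs. [7, 8], and rules coupling different patterns were studied in Ref. [9].

Baroffio, Rotondo, and Gherardi [10] gave this network structured data, namely pairs of patterns with overlap $\rho$ at every layer. Their mean-field equations have a resolution transition $\alpha_r(\rho)$, above which depth erases the difference between the two members of a pair. This load vanishes as $\rho\to1$. They close by proposing that the structure should vary between layers.

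In this paper we solve the optimization problem behind that proposal. We allow classes of any size, any structure within a class, any dependence on the layer, and any centered additive local rule. We derive the recurrence equations rigorously (Theorem 1) and compute their exact optimum at every depth (Theorem 2). The optimum has two critical loads (Theorem 3). One is $\alpha_c$, which no design exceeds. The other is

$$\alpha_w=\frac{2}{3\pi}\approx0.212,$$

below which neither a critical overlap nor a resolution limit remains. Theorem 4 extends the second statement to differences that vanish with $N$.

Several ingredients have precedents. Rules with distinct pre- and postsynaptic factors appear in Ref. [11], and the signal-to-noise ratio of a single linear layer was optimized over local rules in Ref. [12]. Our optimal layers cancel part of their own linear response. This recalls the suppression of crosstalk by nonmonotone units [13] and the divergence-free estimators of Ref. [14]. Here the units are monotone, and the representation performs the cancellation. To our knowledge, the optimal map, the threshold $\alpha_w$, and the logarithmic resolution are new.

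## II. Solvable model with layer-dependent structure

### A. Formulation of the model

Every layer has $N$ units $S_i^l=\pm1$. There are $P$ classes, with $P/N\to\alpha>0$. For each class $\mu$, unit $i$ of layer $l$ carries a *receiving code* $\psi^l_{i\mu}\in\mathbb R^{d_{l-1}}$ and a *sending code* $\phi^l_{i\mu}\in\mathbb R^{d_l}$. The weights and activations are

$$W^l_{ij}=\frac1N\sum_{\mu=1}^P\psi^{l+1}_{i\mu}\cdot\phi^l_{j\mu},\qquad S^{l+1}_i=\operatorname{sgn}\Big(\sum_jW^l_{ij}S^l_j\Big),\tag{1}$$

with $\operatorname{sgn}0=1$. The pairs $(\psi^l_{i\mu},\phi^l_{i\mu})$ are independent over $(l,i,\mu)$, and their law depends only on $l$. Except in Sec. III D, the laws are bounded and do not depend on $N$. All codes are centered, and we assume that no $W^l$ vanishes identically. Averages are denoted by $\langle\cdot\rangle$.

The input layer has only a sending code $\phi^0$, which represents the data. A *design* is a choice of the laws for $l\ge1$. The input is a cue for class 1: the pairs $(S_i^0,\phi^0_{i1})$ are i.i.d. and independent of all other codes.

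### B. Codes as structured disorder

Hebb's rule with $k$ binary patterns per class is the case $\psi=\phi=(\xi_1,\dots,\xi_k)$, with any centered law on $\{\pm1\}^k$. More generally, let a synapse add up one contribution per class, given by a function of finite-valued descriptions of its two units. If that function has zero mean in each argument, its singular value decomposition puts the rule in the form (1).

The scalar codes used below can in turn be produced by Hebb's rule.

**Proposition 1.** *Let the input classes consist of binary patterns $\xi_1,\dots,\xi_k$, and let $\phi^0=k^{-1}\sum_uv_u\xi_u$ with rational $v_u$. Let all other codes be scalar, with symmetric laws on finitely many rational values. Then Hebb's rule, applied to suitable centered $\pm1$ internal patterns in finite classes, gives the weights (1) up to positive factors.*

*Proof.* Label the members of a class by $\omega=(u,b_1,b_2,b_3,r_1,r_2,r_3)$. Here $u\le k$ selects the input pattern, each $b$ is $\pm1$, and each $r$ ranges over the midpoints of $n$ equal subintervals of $[-1,1]$. Read subscripts of $b$ and $r$ modulo 3. Put $\beta_0=v_u$ and $\beta_l=b_l$ for $l\ge1$. With independent uniform signs $\epsilon^l_{i\mu}$, define

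$$\xi^l_{i\mu}(\omega)=\operatorname{sgn}\big(\psi^l_{i\mu}\beta_{l-1}+\phi^l_{i\mu}\beta_l-\epsilon^l_{i\mu}r_l\big).$$

These patterns are centered. Rescale the codes and choose $n$ so that every value of $\psi\beta_{l-1}+\phi\beta_l$ is an endpoint of a subinterval. The average of $\xi^l$ over $r_l$ is then exactly that value.

For $l\ge1$, the variables $r_l,r_{l+1},\beta_{l-1},\beta_l,\beta_{l+1}$ are independent under uniform $\omega$, and the last two are centered signs. Hence the average of $\xi^{l+1}_{i\mu}\xi^l_{j\mu}$ over $\omega$ is $\psi^{l+1}_{i\mu}\phi^l_{j\mu}$. For $l=0$ the same identity follows by averaging over $u$. ∎

These internal patterns serve to write the weights. The network is not required to reproduce each of them.

### C. Order parameters

Define the overlaps

$$M^l_\mu=\frac1N\sum_i\phi^l_{i\mu}S^l_i .$$

The field on unit $i$ of the next layer is $\sum_\mu\psi^{l+1}_{i\mu}\cdot M^l_\mu$. The order parameters are the signal $m_l=\lim M^l_1$ and the crosstalk matrix $\Sigma_l=\lim\sum_{\mu\ge2}M_\mu^l(M_\mu^l)^{\mathsf T}$. We measure performance by the signal-to-noise ratio

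$$R_l=\sup_v\frac{(v\cdot m_l)^2}{v^{\mathsf T}\Sigma_lv},\qquad 0/0:=0.$$

Equivalently, $R_l$ is the least $R$ such that $m_lm_l^{\mathsf T}\preceq R\Sigma_l$.

At the input, $R_0=q/\alpha$, where

$$q=\sup_v\frac{\langle S^0\,v\cdot\phi^0\rangle^2}{\langle(v\cdot\phi^0)^2\rangle}\in[0,1]$$

is the *strength of the cue*. For unstructured data, $q$ is the squared input overlap.

### D. Solution in the thermodynamic limit

Write $F(x)=\operatorname{erf}(x/\sqrt2)$, so that $F'(x)=\sqrt{2/\pi}\,e^{-x^2/2}$. In the following, $(m,\Sigma)$ belong to layer $l$, while $(m',\Sigma')$ and the codes belong to layer $l+1$.

**Theorem 1.** *For every design and every fixed $l$, the limits $m_l,\Sigma_l$ exist in probability, and $\max_{\mu\ge2}|M^l_\mu|\to0$ in probability. They start from $m_0=\langle S^0\phi^0\rangle$ and $\Sigma_0=\alpha\langle\phi^0\phi^{0\mathsf T}\rangle$, and obey*

$$m'=\langle\phi F(h)\rangle,\qquad \Sigma'=\alpha\langle\phi\phi^{\mathsf T}\rangle+\frac{g^2}{\Delta}B\Sigma B^{\mathsf T},\tag{2}$$

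*where*

$$\Delta=\langle\psi^{\mathsf T}\Sigma\psi\rangle,\qquad h=\frac{\psi\cdot m}{\sqrt\Delta},\qquad g=\langle F'(h)\rangle,\qquad B=\langle\phi\psi^{\mathsf T}\rangle.$$

The proof is in Appendix A. The formulas are those suggested by the usual signal-to-noise calculation [5, 9, 10], but no Gaussian ansatz is assumed.

The theorem gives $R$ an operational meaning. A layer with $\phi=\pm1$ and $\psi=\phi v$, for an optimal $v$, has overlap $F(\sqrt{R_l})$ with a binary pattern. Conversely, $v^{\mathsf T}\Sigma_lv\le(1+\alpha)\langle(v\cdot\phi^l)^2\rangle$ by Lemma 1 of Appendix A. Thus all normalized overlaps vanish when $R_l\to0$.

### E. Special cases

For $\psi=\phi=\pm1$, Eq. (2) is the DMK recursion. With $t=\sqrt R$, it reads $R'=F(t)^2/(\alpha+F'(t)^2)$. Set

$$A(t)=F(t)/t,\qquad \alpha_c=\max_{t>0}\big[A(t)^2-F'(t)^2\big]\approx0.269 .$$

Taking $t=\sqrt2$ shows that $\alpha_c>1/4$. For $\alpha\le\alpha_c$, the retrieval state is $R=t_+^2$, where $t_+$ is the largest solution of $A^2-F'^2=\alpha$.

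For $\psi=\phi=(\xi,\bar\xi)$ with $\langle\xi\bar\xi\rangle=\rho$, Eq. (2) gives the equations of Ref. [10]. The difference $D$ of the two overlaps then obeys $D'=(1-\rho)F(D/\sqrt\Delta)$, with $\Delta\ge2\alpha(1+\rho^2)$. Since $|F(x)|\le\sqrt{2/\pi}\,|x|$, it follows that

$$\alpha_r(\rho)\le\frac{(1-\rho)^2}{\pi(1+\rho^2)}.\tag{3}$$

## III. Results

### A. The optimal layer

Define $\Psi(0)=0$ and, for $R>0$,

$$\Psi(R)=\max_{0\le t\le\sqrt R}\Gamma(t,R),\qquad \Gamma(t,R)=\frac{F(t)^2}{\alpha}\left[1-\frac{t^2}{R}\,\frac{F'(t)^2}{\alpha+F'(t)^2}\right].\tag{4}$$

The map $\Psi$ is continuous, nondecreasing, and bounded by $1/\alpha$. The choice $t=\sqrt R$ gives the DMK map. We write $\Psi^L$ for the $L$-th iterate.

**Theorem 2.** *For every cue of strength $q$ and every depth $L$,*

$$\sup_{\text{designs}}R_L=\Psi^L(q/\alpha).$$

*The supremum is approached by scalar codes with at most four values per layer. For binary data it is therefore also approached by Hebb's rule with binary internal patterns.*

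*Proof.* We first show that $R'\le\Psi(R)$ for every layer. This is clear if $R=0$, so let $R>0$.

Fix a direction $v$ and put $y=v\cdot\phi$. From $mm^{\mathsf T}\preceq R\Sigma$ and Eq. (2),

$$\langle h^2\rangle\le R,\qquad v^{\mathsf T}\Sigma'v\ge\alpha\langle y^2\rangle+\frac{g^2}{R}\langle yh\rangle^2 .$$

For any $c\ge0$, write $v\cdot m'=\langle y(F(h)-ch)\rangle+c\langle yh\rangle$. The Cauchy–Schwarz inequality gives

$$R'\le\frac{\langle(F(h)-ch)^2\rangle}{\alpha}+\frac{c^2R}{g^2}.\tag{5}$$

Only the scalar variable $h$ remains.

Regard the even functions $F(h)^2$, $hF(h)$, and $h^2$ as functions of $w=F'(h)$. For $h>0$, $w$ decreases with $h$, and

$$\frac{d(F^2)}{dw}=-\frac{2F}{h},\qquad \frac{d(hF)}{dw}=-1-\frac{F}{hF'},\qquad h^2=-2\log\frac{w}{F'(0)} .$$

The ratio $F/h$ decreases with $h$, while

$$\frac{F(h)}{hF'(h)}=\sum_{n\ge0}\frac{h^{2n}}{(2n+1)!!}\tag{6}$$

increases. So the first function is concave in $w$, and the other two are convex. Define $t\ge0$ by $F'(t)=g=\langle w\rangle$. Jensen's inequality yields

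$$\langle F(h)^2\rangle\le F(t)^2,\qquad\langle hF(h)\rangle\ge tF(t),\qquad t^2\le\langle h^2\rangle\le R .$$

Writing $F=F(t)$ and inserting these bounds in (5), we obtain

$$\alpha R'\le F^2-2ctF+c^2R(1+\alpha/g^2).$$

The right side is smallest at

$$c=\frac{tFg^2}{R(\alpha+g^2)},\tag{7}$$

where it equals $F^2-ctF=\alpha\Gamma(t,R)$. Thus $R'\le\Psi(R)$. Monotonicity of $\Psi$ gives the upper bound at every depth.

For the lower bound, take receiving codes parallel to an optimal $v$, so that $m>0$ and $\Sigma$ may be treated as scalars. Fix $0<t\le\sqrt R$, put $g=F'(t)$, and take $c$ from (7). With a uniform sign $\epsilon$, choose

$$(\psi,\phi)=\epsilon\times\begin{cases}(t,\;F-ct)&\text{with probability }1-p,\\[2pt] \sqrt{(R-t^2)/p}\;(1,\,-c)&\text{with probability }p.\end{cases}\tag{8}$$

Let $p\to0$. Then $\langle\psi^2\rangle\to R$, so $h\to\pm t$ on the common units and $\langle F'(h)\rangle\to g$. The rare units contribute only $O(\sqrt p)$ to $m'$, because $|F|\le1$. Therefore

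$$m'\to F^2-ctF=\alpha\Gamma,\qquad B\to tF-cR=\frac{\alpha cR}{g^2},$$

$$\Sigma'\to\alpha(F^2-2ctF+c^2R)+\frac{\alpha^2c^2R}{g^2}=\alpha^2\Gamma .$$

Hence $R'\to\Gamma(t,R)$. Each layer can come arbitrarily close to $\Psi$, so by continuity the composition can come arbitrarily close to $\Psi^L$. All values may be perturbed to rationals, and then Proposition 1 applies. ∎

The code (8) shows the mechanism. For each class, a few units receive strongly and send with the opposite sign. The tiny overlaps that make up the crosstalk drive these units linearly, so they reduce its gain $B$. A true signal saturates them and escapes the reduction.

### B. Critical loads

Orbits of $\Psi$ are monotone and bounded, so $R_\infty(q)=\lim_L\Psi^L(q/\alpha)$ exists.

**Theorem 3.**

*(a) If $\alpha\le\alpha_c$, then $R_\infty(1)>0$. If $\alpha>\alpha_c$, then $R_\infty(q)=0$ for every $q$.*

*(b) If $\alpha<\alpha_w=2/(3\pi)$, then $\inf_{q>0}R_\infty(q)>0$. As $q\to0$, the least depth at which some design reaches a fixed, sufficiently small signal-to-noise ratio is*

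$$(1+o(1))\frac{\log(1/q)}{\log\Lambda},\qquad\Lambda=\frac14+\frac1{2\pi\alpha}.$$

*(c) If $\alpha\ge\alpha_w$, then $R_\infty(q)=0$ for every $q\le\alpha/2$.*

*(d) If $\alpha<3\sqrt3/(8\pi)\approx0.2067$, then $R_\infty(q)\ge t_+^2$ for every $q>0$. That is, any nonzero cue can be brought arbitrarily close to the quality of the DMK retrieval state.*

*Proof.* For $t>0$, write $F=F(t)$, $g=F'(t)$, and $A=A(t)$. The sign of $R-\Gamma(t,R)$ is that of the quadratic

$$Q_t(R)=\alpha R^2-F^2R+\frac{F^2t^2g^2}{\alpha+g^2}.$$

Its vertex is $R_t=F^2/(2\alpha)$, and $R_t\ge t^2$ exactly when $A^2\ge2\alpha$. Direct substitution gives

$$\operatorname{sign}Q_t(t^2)=\operatorname{sign}(\alpha+g^2-A^2),\qquad \operatorname{sign}Q_t(R_t)=\operatorname{sign}(\Theta-1/\alpha),\tag{9}$$

where $\Theta=4/A^2-1/g^2$.

We have $A=\sqrt{2/\pi}\int_0^1e^{-t^2s^2/2}ds$. The bound $e^{-x}\le(1+2x/3)^{-3/2}$ and Jensen's inequality give

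$$\frac\pi2\Big(1+\frac{t^2}3\Big)\le\frac1{A^2}\le\frac\pi2e^{t^2/3}.\tag{10}$$

Consequently,

$$\frac\pi2\Big(4+\frac{4t^2}3-e^{t^2}\Big)\le\Theta\le\frac\pi2\big(4e^{t^2/3}-e^{t^2}\big)\le\frac{8\pi}{3\sqrt3}.\tag{11}$$

The lower bound is concave in $t^2$. Evaluating it at $t^2=0,\tfrac12,1$ shows that

$$\Theta>\frac{3\pi}{2}\ \text{ for }0<t^2\le\tfrac12,\qquad\Theta>4\ \text{ for }0<t^2\le1 .\tag{12}$$

(a) If $\alpha\le\alpha_c$, the DMK fixed point gives $\Psi(t_+^2)\ge t_+^2$ and $t_+^2\le1/\alpha$. Hence $R_\infty(1)\ge t_+^2$.

Now let $\alpha>\alpha_c>1/4$. If $A^2\le2\alpha$, then $Q_t$ increases on $[t^2,\infty)$ and is positive at $t^2$ by (9). Otherwise $A^2>1/2$, which forces $t^2<1$ by (10). Then $\Theta>4>1/\alpha$, so $Q_t$ is positive everywhere. Thus $\Psi(R)<R$ for all $R>0$, and every orbit tends to zero.

(b) Substitute $t^2=uR$ in (4). For $\alpha\le2/\pi$,

$$\lim_{R\to0}\frac{\Psi(R)}R=\frac2{\pi\alpha}\max_{0\le u\le1}u\Big(1-\frac{u}{1+\pi\alpha/2}\Big)=\Lambda .$$

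We have $\Lambda>1$ exactly when $\alpha<\alpha_w$. In that case $\Psi(R)>R$ on some interval $(0,\bar R]$, so monotonicity gives $R_\infty(q)\ge\bar R$ for every $q>0$. The depth formula follows from Theorem 2 and the limit above. Indeed, for every $\delta>0$, all but a bounded number of the steps below $\bar R$ multiply $R$ by a factor within $\delta$ of $\Lambda$.

(c) If $\alpha\ge\alpha_w$ and $0<t^2\le R\le1/2$, then $\Theta>3\pi/2\ge1/\alpha$ by (12), so $Q_t(R)>0$. Hence $\Psi(R)<R$ on $(0,1/2]$.

(d) Let $t_1$ solve $A(t_1)^2=2\alpha$. For $0<t\le t_1$, we have $R_t\ge t^2$, and $Q_t(R_t)<0$ by (9) and (11). The values $R_t$ cover $(0,t_1^2]$, so $\Psi(R)>R$ on this interval. Since $R_{t_1}=t_1^2$, Eq. (9) also gives $A^2-g^2>\alpha$ at $t_1$.

The function $A^2-g^2$ is unimodal. Its derivative is $2tg^2[1-k(k-1)/t^2]$ with $k=A/g$, and $k(k-1)/t^2$ increases from $1/3$ to infinity by (6). Therefore $A^2-g^2>\alpha$ on $[t_1,t_+)$. It follows that $\Psi(R)>R$ on all of $(0,t_+^2)$, which proves the claim. ∎

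For unstructured inputs, (b) and (c) show that the smallest usable overlap jumps at $\alpha_w$ from zero to at least $\sqrt{\alpha_w/2}>0.32$.

### C. Necessity of layer dependence

The designs above use Hebb's rule with different class structures at different layers. A single structure does not suffice, however large the classes.

**Proposition 2.** *Suppose that $\psi=\phi$, with the same law at every layer including the input. If $q<\pi\alpha^2/2$, then $R_l\to0$.*

*Proof.* Let $\lambda$ be the largest eigenvalue of $C=\langle\phi\phi^{\mathsf T}\rangle$, with unit eigenvector $e$. Put $\sigma=e^{\mathsf T}\Sigma e$ and $T=|m|^2/\sigma$. Initially $T\le q/\alpha$.

Since $\Delta=\operatorname{tr}(C\Sigma)\ge\lambda\sigma$, we have $\langle h^2\rangle\le\lambda|m|^2/\Delta\le T$. Jensen's inequality then gives $g^2\ge(2/\pi)e^{-T}$. By Eq. (2),

$$|m'|^2\le\frac{2\lambda}{\pi}\langle h^2\rangle\le\frac2\pi\frac{\lambda^2|m|^2}\Delta,\qquad \sigma'=\alpha\lambda+\frac{g^2\lambda^2\sigma}\Delta\ge(\alpha+g^2)\frac{\lambda^2\sigma}\Delta .$$

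Thus $T'\le T/(\pi\alpha/2+e^{-T})$, and $T$ decays geometrically if it starts below $\pi\alpha/2$. Finally, Eq. (5) with $c=0$ gives $R'\le2T/(\pi\alpha)$. ∎

### D. Resolution at logarithmic distance

We now let the cue, the codes, and the depth depend on $N$. Put $\tau=\sqrt{\log N/N}$.

The data are pairs $(\xi,\bar\xi)$ of unbiased binary patterns, with overlap $\rho$ that may tend to 1. We require only that their mean Hamming distance $N(1-\rho)/2$ be at least $\log N$. The input code is

$$\phi^0=\frac{\xi-\bar\xi}{\sqrt{2(1-\rho)}} .$$

The sign of $M_1^0$ then tells which member of the first pair is closer to the input. Unpaired data correspond to $\rho=-1$.

All hidden layers use the code

$$\psi=\sqrt{\tfrac23}\,X+\sqrt{\tfrac13}\,U,\qquad\phi=\sqrt{\tfrac23}\,X-\sqrt{\tfrac13}\,U .\tag{13}$$

Here $X$ is standard normal. The independent variable $U$ equals $\pm p^{-1/2}$ with probability $p/2$ each, and is zero otherwise. This code does not depend on the cue.

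**Theorem 4.** *Let $\alpha<\alpha_w$ and $\varepsilon>0$. There are constants $K_0,K_1,K,K_2$ with the following property. Take $p=K_1^2\tau^2$. Let $S^0$ be any input that is independent of all codes except the first input pair, and suppose that $|M_1^0|\ge K\tau$ with probability tending to 1. Then, with probability tending to 1, for all $K_2\log N\le l\le\sqrt N$,*

$$\Big|M^l_1-\operatorname{sgn}(M^0_1)\sqrt{2(\alpha_w-\alpha)}\Big|\le\varepsilon,\qquad \max_{\mu\ge2}|M^l_\mu|\le K_0\tau,$$

*and $\big|\sum_{\mu\ge2}(M_\mu^l)^2-4\alpha/3\big|\le\varepsilon$.*

The output therefore identifies both the pair and its closer member. The proof is in Appendix B, which also shows that Hebb's rule with binary patterns can implement this network. We note three consequences.

*Similar patterns.* Presenting $\xi_1$ or $\bar\xi_1$ gives $M^0_1=\pm(1+o_{\mathbb P}(1))\sqrt{(1-\rho)/2}$. The two patterns are thus resolved at every load below $2/(3\pi)$, as soon as their mean distance is at least $2K^2\log N$. At that distance, the bound (3) for constant structure, evaluated at the corresponding $\rho$, is of order $(\log N/N)^2$.

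*Weak cues.* For unpaired data, an overlap $K\tau$ suffices. This order is optimal. Below $(1-\delta)\sqrt2\,\tau$, one of the other $P-1$ independent overlaps is larger with probability tending to 1, so even exhaustive search for the nearest pattern fails.

*Full retrieval.* If $\alpha<3\sqrt3/(8\pi)$, a bounded number of further layers brings the output to an overlap arbitrarily close to the DMK value $F(t_+)$, or better, with a signed binary pattern. To see this, apply the construction in Theorems 2 and 3(d) to the state $m^2=2(\alpha_w-\alpha)$, $\Sigma=4\alpha/3$, and add a binary last layer. Lemma 2 below and the continuity of (2) transfer the conclusion to the actual network for small $\varepsilon$.

## IV. Discussion

Ref. [10] asks when data structure helps and when it hurts. Within the model (1), the answer differs for capacity and for sensitivity. Structure never increases the number of retrievable classes. It can, however, remove both the critical overlap and the resolution limit at any load below about 79% of capacity.

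In particular, for any fixed $\rho\in(-1,1)$, all inputs having unequal overlaps with the two members of a pair can be resolved if and only if $\alpha<2/(3\pi)$. Theorem 4 gives one direction. For the other, apply Theorem 3(c) to an input with small, opposite overlaps.

The upper bounds have a definite scope. They take $N\to\infty$ before $L\to\infty$, with code laws fixed in the first limit. They concern sign units without thresholds and a centered additive rule that treats all classes alike. They do not cover sparse networks with thresholds [7, 8, 15], rules that distinguish retrieved from unretrieved patterns [9], or pseudo-inverse rules [6].

Two narrower thresholds remain undetermined here. The largest load at which every cue reaches the full retrieval state lies between $3\sqrt3/(8\pi)$ and $2/(3\pi)$. If only noiseless training patterns are presented, the best resolution load lies between $2/(3\pi)$ and $\alpha_c$ for every $\rho<1$. It would also be interesting to know whether trained networks develop the rare, strong, sign-reversed units of Eq. (8).

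## Appendix A: Derivation of the recurrence equations

Given layer $l$, the units of layer $l+1$, together with their codes, are i.i.d. We first control their fluctuations and then their means. Separate treatment of the main and residual overlaps goes back at least to Ref. [16].

**Lemma 1.** *Let $y_2,\dots,y_P$ be i.i.d., centered, with variance $\sigma^2$ and fourth moment $\kappa_4$. Let $S=\pm1$ depend on them arbitrarily. Put $x=(y_\mu S)_{\mu\ge2}$ and $n=\langle x\rangle$, and let $\bar x$ be the average of $N$ independent copies of $x$. Then $|n|^2\le\sigma^2$, and*

$$\Big\langle\Big(|\bar x|^2-|n|^2-\frac{P-1}N\sigma^2\Big)^2\Big\rangle\le C\Big(\frac{\sigma^4}N+\frac{\kappa_4}{N^2}\Big),$$

*where $C$ depends only on an upper bound for $P/N$.*

*Proof.* Since $S^2=1$, we have $\langle xx^{\mathsf T}\rangle=\sigma^2I$. This gives $|n|^2\le\sigma^2$ and $\operatorname{Cov}x\preceq\sigma^2I$.

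Put $Z=\bar x-n$. Then $\operatorname{Var}(n\cdot Z)\le\sigma^4/N$ and $\langle|Z|^2\rangle=((P-1)\sigma^2-|n|^2)/N$. Moreover,

$$\operatorname{Var}|Z|^2=\frac{\operatorname{Var}|x-n|^2+2(N-1)\|\operatorname{Cov}x\|_F^2}{N^3}.$$

Here $\|\operatorname{Cov}x\|_F^2\le P\sigma^4$. Also $|x|^2=\sum y_\mu^2$, so $\operatorname{Var}|x-n|^2\le2P\kappa_4+8\sigma^4$. Expanding $|\bar x|^2=|n+Z|^2$ completes the proof. ∎

**Lemma 2.** *Fix a bounded, centered code law. Let the overlaps be deterministic, with*

$$M_1\to m,\qquad\sum_{\mu\ge2}M_\mu M_\mu^{\mathsf T}\to\Sigma,\qquad s:=\max_{\mu\ge2}|M_\mu|\to0,$$

*and suppose that $\Delta>0$. Then the next layer satisfies the same three limits in probability, with $m',\Sigma'$ given by (2).*

*Proof.* Drop the unit index, and write $S=\operatorname{sgn}(\psi_1\cdot M_1+Y)$ with $Y=\sum_{\mu\ge2}\psi_\mu\cdot M_\mu$. By Lindeberg's theorem, $Y$ converges in law to $\mathcal N(0,\Delta)$. Hence $\langle\phi_1S\rangle\to m'$, and $M_1'\to m'$ by Chebyshev's inequality.

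For $\mu\ge2$, put $n_\mu=\langle\phi_\mu S\rangle$. Deleting class $\mu$ from the field makes the output independent of $\phi_\mu$. The deletion can change the output only if $|\psi_1\cdot M_1+Y|\le Cs$, an event whose probability tends to zero. Thus $\max_\mu|n_\mu|\to0$. Hoeffding's inequality and a union bound now give $\max_{\mu\ge2}|M_\mu'|\to0$.

Put $\chi=g/\sqrt\Delta$ and $e_\mu=n_\mu-\chi BM_\mu$. We claim that $\|e\|^2=\sum_{\mu\ge2}|e_\mu|^2\to0$. This is analogous to the approximation of the first Fourier coefficients of a halfspace by its weights [17].

Suppose that $\|e\|$ stays bounded below along a subsequence. Then $w=e/\|e\|$ has $\max_\mu|w_\mu|\to0$. Let $Z=\sum_{\mu\ge2}w_\mu\cdot\phi_\mu$. Along a further subsequence, $(Y,Z)$ converges to a centered Gaussian pair independent of $\psi_1$. The variance of $Z$ is bounded, so $ZS$ is uniformly integrable. Gaussian regression of $Z$ on $Y$ gives $\langle ZS\rangle=\chi\langle ZY\rangle+o(1)$. But

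$$\langle ZS\rangle-\chi\langle ZY\rangle=\sum_{\mu\ge2}w_\mu\cdot e_\mu=\|e\|,$$

a contradiction.

It follows that $\sum_{\mu\ge2}n_\mu n_\mu^{\mathsf T}\to\chi^2B\Sigma B^{\mathsf T}$. Lemma 1 with $y_\mu=v\cdot\phi_\mu$, followed by polarization in $v$, gives $\Sigma'$. ∎

*Proof of Theorem 1.* At the input, $n_\mu=0$ for $\mu\ge2$. The law of large numbers, Lemma 1, and Hoeffding's inequality give the initial conditions. At every layer $\Sigma_l\succeq\alpha\langle\phi^l\phi^{l\mathsf T}\rangle$, so $W^l\not\equiv0$ implies $\Delta>0$. Now condition on layer $l$, pass to almost surely convergent subsequences, and apply Lemma 2 inductively. ∎

## Appendix B: Amplification at finite width

Set $a=\sqrt{2/3}$, $b=\sqrt{1/3}$, and $\kappa=2/(9\pi)=\alpha_w/3$. In this appendix, the state of a layer is described by

$$m=M_1,\qquad\Delta=\sum_{\mu\ge2}M_\mu^2,\qquad s=\max_{\mu\ge2}|M_\mu|,\qquad V=\Delta+a^2m^2 .$$

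Call the state *regular* if $\alpha/2\le\Delta\le2$ and $|m|\le2$. Put

$$\chi_0=\sqrt{\frac{2}{\pi V}},\qquad\eta=\frac s{\sqrt p}+p .$$

Unless stated otherwise, implicit constants depend only on $\alpha$.

**Lemma 3.** *Fix a small $\delta>0$, and let $N$ be large. Suppose that the state is regular, $p\ge\tau^2$, and $\eta\le\delta$. Except with probability $O_\delta(1/N)$, the next state is regular and satisfies*

$$m'=\big(\tfrac23\chi_0+O(\delta)\big)m+O(\sqrt p),\tag{14}$$

$$\Delta'=\alpha+\frac{\kappa\Delta}{V}+O(\delta),\qquad s'\le\big(\sqrt{\kappa/V}+O(\delta)\big)s+C_0\tau,\tag{15}$$

*where $C_0$ is an absolute constant.*

*Proof.* The output of a unit is $S=\operatorname{sgn}(aX\cdot M+Y)$, with $Y=b\sum_\mu U_\mu M_\mu$. Averaging over $X$ gives $f(Y)$, where $f(x)=F(x/(a|M|))$. Since $|M|^2\ge\alpha/2$, the first four derivatives of $f$ are bounded.

Let $\chi=\langle f'(Y)\rangle$. Gaussian regression gives, for every $\mu$,

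$$\langle X_\mu S\rangle=a\chi M_\mu .$$

Next let $Y_\mu=Y-bU_\mu M_\mu$. We have $\langle|U|\rangle=\sqrt p$ and $\langle|U|^3\rangle=p^{-1/2}$. Taylor expansion at $Y_\mu$ therefore gives

$$\langle U_\mu S\rangle=bM_\mu\langle f'(Y_\mu)\rangle+O(M_\mu^2/\sqrt p)=b\chi M_\mu+O(M_\mu^2/\sqrt p).$$

For $\mu=1$ we use instead $|\langle U_1S\rangle|\le\sqrt p$.

To evaluate $\chi$, first delete $U_1$, at a cost $O(p)$. Then replace the other $U_\mu$ by standard normals one at a time. The first two moments agree, so Taylor's theorem bounds the total error by $C\sum_{\mu\ge2}|M_\mu|^3/\sqrt p=O(s/\sqrt p)$. The remaining Gaussian integral is

$$\sqrt{\frac{2}{\pi(a^2|M|^2+b^2\Delta)}}=\chi_0 .$$

Thus $\chi=\chi_0+O(\eta)$. Since $a^2-b^2=1/3$,

$$\langle M_1'\rangle=\big(\tfrac23\chi_0+O(\eta)\big)m+O(\sqrt p),\qquad \langle M_\mu'\rangle=\big(\tfrac13\chi_0+O(\eta)\big)M_\mu\quad(\mu\ge2).$$

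Each $M_\mu'$ averages $N$ independent copies of $aX_\mu S-bU_\mu S$. The first term is sub-Gaussian, because $|X_\mu S|=|X_\mu|$. The second has second moment at most 1 and is bounded by $1/\tau$. Bernstein's inequality and a union bound give $\max_\mu|M'_\mu-\langle M'_\mu\rangle|\le C_0\tau$, except with probability $O(1/N)$.

The code has variance 1 and fourth moment $O(1/p)=O(N)$. Lemma 1 therefore gives $\big|\Delta'-\alpha-\sum_{\mu\ge2}\langle M_\mu'\rangle^2\big|\le\delta$, except with probability $O_\delta(1/N)$. Since $\chi_0^2/9=\kappa/V$, Eqs. (14) and (15) follow.

Finally, $\sum_{\mu\ge2}\langle M'_\mu\rangle^2\le1$ and $|\langle M_1'\rangle|\le1$, so the new state is regular. ∎

*Proof of Theorem 4.* The input code has the law of $U$, with $p$ replaced by $(1-\rho)/2\ge\tau^2$. Conditionally on $S^0$, the same concentration bounds show that $\Delta_0\to\alpha$ and $s_0\le C_0\tau$ with probability tending to 1. Also, $m_0^2\le N^{-1}\sum_i(\phi^0_{i1})^2\to1$ in probability. The input state is therefore regular.

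We apply Lemma 3 inductively and check its hypotheses along the way. Over $\sqrt N$ layers, the total failure probability is $o(1)$. Fix $\delta$ small in terms of $\alpha$ and $\varepsilon$.

*The other classes stay small.* Eqs. (14) and (15) give, for large $N$,

$$V'=\alpha+\kappa\,\frac{\Delta+4a^2m^2}{V}+O(\delta)\ge\kappa+\frac\alpha2 .$$

So for $l\ge1$ we have $s_{l+1}\le\theta s_l+C_0\tau$, with $\theta<1$ depending only on $\alpha$. The first step gives $s_1=O(\tau)$. Hence $s_l\le K_0\tau$ at all layers, with $K_0$ depending only on $\alpha$. Choosing $K_1=\max(1,2K_0/\delta)$ ensures $\eta\le\delta$ at every step.

*The signal grows.* As long as $|m|\ge\sqrt p/\delta$, Eq. (14) reads $m'=\tfrac23\chi_0m(1+O(\delta))$. In particular, the sign of $m$ is preserved. In terms of $z=\Delta/(a^2m^2)$,

$$a^2m'^2=\frac{4\kappa}{1+z}(1+O(\delta)),\qquad\Delta'=\alpha+\frac{\kappa z}{1+z}+O(\delta).\tag{16}$$

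Dividing, we find

$$z'=(1+O(\delta))\Big(\gamma z+\frac\alpha{4\kappa}\Big),\qquad\gamma=\frac{\alpha+\kappa}{4\kappa}.$$

The condition $\gamma<1$ is exactly $\alpha<\alpha_w$. For small $\delta$, it follows that $z_l\le\max(z_0,C)$. Regularity then gives $|m_l|\ge c\min(|m_0|,1)$, with $c>0$ depending only on $\alpha$. Choosing $K\ge K_1/(c\delta)$ keeps $|m_l|\ge\sqrt p/\delta$ and closes the induction.

*The limit.* Put $z_*=\alpha/(3\kappa-\alpha)$. The recursion for $z$ implies

$$|z'-z_*|\le\frac{1+\gamma}2|z-z_*|+O(\delta).$$

Since $z_0=O(N)$, we have $z=z_*+O(\delta)$ after $O(\log N)$ layers. Eq. (16) then gives $m^2=2(\alpha_w-\alpha)+O(\delta)$ and $\Delta=4\alpha/3+O(\delta)$. ∎

To implement this network with Hebb's rule, round the hidden codes symmetrically to multiples of $N^{-5}$ and clip them at $\pm N$. With probability tending to 1, nothing is clipped. As long as the rounded and original networks agree on one layer, their fields on the next differ by $O(N^{-3})$. In a regular state each field has a bounded density, owing to its Gaussian part. All of the at most $N^{3/2}$ units therefore agree with probability tending to 1. Proposition 1 applies to the rounded codes, with classes of size polynomial in $N$.
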